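# Worst-Case Spread of Two-Step Nurse-to-Patient Assignment

Claude

*Autonomous unpublished manuscript*

### The cost of staffing the zones before assigning the patients

**Abstract** Schaus and Régin balance the workloads of $m$ nurses in two steps. A relaxation allocates the nurses to zones, and each zone is then solved exactly. We determine the worst case of this approach and how far it can be improved. Without side constraints, we compute its exact worst-case variance ratio for every $m\ge3$, which lies between $2m-3$ and $2m-2$. For the sum of squares the ratio is $4/3$. No deterministic first step that reads only the total acuities and patient counts of the zones improves on $4/3$, or on the variance ratio when $m$ is odd. For such first steps, the best variance ratio is $\Theta(1+m/\log(K+1))$ when $K$ allocations are tried. It is $\Theta(1+m/r^2)$ when each zone is solved for $r$ staff sizes chosen in advance. Unless P = NP, no polynomial-time first step returning one allocation has variance ratio $m^{1-\varepsilon}$, even if it reads every acuity. All the lower bounds remain valid when each nurse must have one to three patients.

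**Keywords** Spread Constraint · Nurse-to-Patient Assignment · Decomposition · Lower Bounds

## 1 Introduction

Fair workloads are commonly obtained by minimizing a variance, which constraint programming expresses with the `spread` constraint [12,13,9]. A standard application comes from neonatal care [10]. Each patient lies in a zone and requires an amount of work called its *acuity*. Each nurse works in a single zone.

The method of [14,13] decomposes this problem:

- Step I chooses the number $x_k$ of nurses in zone $k$ by minimizing $\sum_k A_k^2/x_k$, where $A_k$ is the total acuity of the zone.
- Step II minimizes the sum of squared workloads exactly in each zone.

Schaus and Régin [13] solve Step I optimally. They also give a check, based on the second best allocation, that proves 11 of their 13 solutions optimal. It gives no worst-case guarantee.

Later work proposed other models and solution methods [8,11]; see the review in [4]. For a single zone, the sum of squares has classical approximation guarantees [5,1], and it is NP-hard to decide whether the variance can be zero [6]. These results concern Step II, which is exact here. To our knowledge, the loss caused by Step I has not been bounded.

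**Contributions** Our main results are lower bounds on this loss. For first steps based on the zone totals, we match them with upper bounds in the model without side constraints.

1. We find the exact worst-case ratios of the two-step approach, about $2m$ for the variance and $4/3$ for the sum of squares. Other formulas in the zone totals cannot do substantially better (Theorems 1 and 2).
2. The check of [13] suggests trying the $K$ best allocations of the relaxation. Among lists computed from the zone totals this is optimal up to a constant factor, but a constant variance ratio needs $K=2^{\Omega(m)}$ (Theorem 3).
3. If the results of different zones are recombined, $O(\sqrt m)$ staff sizes per zone give a constant variance ratio. This many are necessary when they are chosen in advance from the totals (Theorem 4).
4. Reading all the acuities in polynomial time cannot reduce the exponent of $m$ unless P = NP. Returning polynomially many allocations cannot do so unless NP = RP (Theorem 5).

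**Organization** Section 2 defines the model. Section 3 analyses the two-step approach. Section 4 studies repeated use of Step II, and Section 5 treats arbitrary polynomial-time first steps. Section 6 adds the side constraints of [13].

## 2 Definition

**Preliminaries:** Until Section 6, a nurse may receive any set of patients of one zone, including the empty set.

**Definition 1** An *instance* has $m$ nurses and $p\le m$ zones. Zone $k$ has $n_k$ patients with nonnegative acuities of total $A_k>0$. The *workload* of a nurse is the total acuity of that nurse's patients. We write $f_k(t)$ for the minimum sum of squared workloads in zone $k$ with $t$ nurses. An *allocation* is a vector $\mathbf x$ of $p$ positive integers with sum $m$.

The function $f_k$ is nonincreasing, and $f_k(t)\ge A_k^2/t$. Let $\mu=\sum_kA_k/m$ be the mean workload, and put

$$F(\mathbf x)=\sum_k f_k(x_k),\qquad V(\mathbf x)=F(\mathbf x)-m\mu^2 .$$

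Thus $V(\mathbf x)$ is the sum of squared deviations from $\mu$ after Step II, that is, $m$ times the variance. Step I minimizes

$$B(\mathbf x)=\sum_k\frac{A_k^2}{x_k}-m\mu^2=\sum_k B_k(x_k),\qquad\text{where } B_k(t)=\frac{(A_k-\mu t)^2}{t}.$$

We have $0\le B(\mathbf x)\le V(\mathbf x)$.

**Definition 2** The *ratio* of an allocation $\mathbf x$ is $V(\mathbf x)/\min_{\mathbf y}V(\mathbf y)$, with $0/0=1$. An *aggregate rule* is a deterministic first step whose output depends only on $m$, the totals $A_k$ and the counts $n_k$. Its running time is unrestricted.

Ratios do not change when all acuities are scaled. The ratio of standard deviations is the square root of ours.

*Example 1* Take seven nurses and two zones with acuities $(70,70,60,10)$ and $(52,52,52,52)$. Step I returns $(4,3)$. The workloads are then $70,70,60,10,104,52,52$, with standard deviation $26.1$. The allocation $(3,4)$ gives $70,70,70,52,52,52,52$, with standard deviation $8.9$. The ratio is about $8.6$, and both solutions satisfy the side constraints of [13].

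Step I is the Huntington–Hill method of apportionment, and the following property is classical [3].

**Property 1** *If $\mathbf x$ minimizes $B$, the acuities can be scaled so that*

$$x_k(x_k-1)\le A_k^2\le x_k(x_k+1)\quad\text{for all }k. \tag{1}$$

*Proof* Scale so that the maximum of $A_k^2/(x_k(x_k+1))$ is $1$, and let zone $j$ attain it. The left inequality is clear if $k=j$ or $x_k=1$. Otherwise, moving a nurse from $k$ to $j$ changes $B$ by $A_k^2/(x_k(x_k-1))-1$, which must be nonnegative. □

## 3 Worst Case of the Two-Step Approach

We first bound the cost of removing nurses from one zone. The zone index is dropped.

**Lemma 1** *Let $1\le x<y$ and $e=y-x$. Write $y=t_1+\dots+t_x$ with integers that differ by at most one, and let $N=\sum_it_i(t_i-1)$. Then*

$$f(x)-f(y)\le \frac{NA^2}{y^2}\le\frac{2eA^2}{(x+1)y}\le 2\Big(\frac{A^2}{x}-\frac{A^2}{y}\Big).$$

*Proof* Take an optimal solution with $y$ nurses and merge its workloads uniformly at random into groups of sizes $t_1,\dots,t_x$. Two given workloads are merged with probability $N/(y(y-1))$. The expected increase of the sum of squares is therefore

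$$\frac{N}{y(y-1)}\big(A^2-f(y)\big)\le\frac{NA^2}{y^2}.$$

The second inequality says that $(x+1)N\le2ey$. If $e\le x$, then $N=2e$ and this is clear. If $e>x$, use $t_i-1\le(y-1)/x$ to get $N\le y(y-1)/x$, and note that

$$2ex-(x+1)(y-1)=(x-1)(e-x-1)\ge0.$$

The last inequality follows from $1/x-1/y=e/(xy)$. □

Our lower bounds for aggregate rules use one kind of zone. A zone is *$y$-uniform* if it has $y$ patients of acuity $A/y$ and its other patients, if any, have acuity zero.

**Lemma 2** *In a $y$-uniform zone, $f(y)=A^2/y$, and for every $x\ge1$,*

$$f(x)\ge f(y)+2(A/y)^2\max\{y-x,0\}.$$

*Proof* Let a nurse have $t$ patients of positive acuity. Sum the inequalities $t^2\ge t$ and $t^2\ge 3t-2$ over the nurses. One such patient per nurse attains $A^2/y$. □

The patients of acuity zero only serve to make the counts $n_k$ uninformative. By perturbation and scaling, the lower bounds below hold with an arbitrarily small loss for positive integer acuities.

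### 3.1 The variance

For $m\ge3$ define

$$\rho(m)=\begin{cases}1+\dfrac{2m(m-1)}{m+1}&\text{if $m$ is odd},\\[3mm] 1+\dfrac m2\left(1+\sqrt{\dfrac{m-2}{m+2}}\right)^2&\text{if $m$ is even}.\end{cases}$$

**Theorem 1** *Let $m\ge3$, with no side constraints.*

*(a) The supremum of the ratio of the two-step approach over instances with $m$ nurses is $\rho(m)$. Moreover $2m-3<\rho(m)\le 2m-2$.*

*(b) Every aggregate rule returning one allocation has, on some two-zone instance, ratio at least $\rho(m)$ if $m$ is odd, and more than $2m-4$ if $m$ is even.*

*Proof* **Estimates on $\rho$.** For odd $m$ we have $\rho(m)=2m-3+4/(m+1)$. For even $m$, put $s=\sqrt{(m-2)/(m+2)}$. From $s\ge1-2/m$ and $(1+s)^2\le2(1+s^2)$ we get

$$2m-3+\frac2m\le\rho(m)\le2m-3+\frac8{m+2}.$$

Also $\rho(4)=11/3+4/\sqrt3<6$. This proves the estimates, which imply that $\rho$ is increasing.

For positive integers $a,b$ let

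$$g(a,b)=\frac{2}{a+b+1}\left(\sqrt{b(a+1)}+\sqrt{\frac{ab^2}{b+1}}\right)^2 .$$

Fix $m'=a+b+1$. The first radicand, $b(m'-b)$, is largest at $b=\lfloor m'/2\rfloor$. The second is $\psi(b)=m'b^2/(b+1)-b^2$, and

$$\psi(b)-\psi(b-1)=m'\Big(1-\frac1{b(b+1)}\Big)-(2b-1).$$

This is nonnegative if $2b\le m'$ and negative otherwise. So both radicands are largest at $b=\lfloor m'/2\rfloor$, and substitution gives

$$g(a,b)\le\rho(m')-1,\quad\text{with equality for } b=\lfloor m'/2\rfloor. \tag{2}$$

**Upper bound.** Let $\mathbf x$ minimize $B$, and assume (1). Let $\mathbf y$ minimize $V$; we may assume $\mathbf y\ne\mathbf x$. Put $S=\{k:x_k<y_k\}$, $T=\{k:x_k>y_k\}$ and $e_k=|x_k-y_k|$. Define

$$E=\sum_Se_k=\sum_Te_k,\qquad a=\sum_Ty_k,\qquad b=\sum_Sx_k,\qquad m'=a+b+E\le m.$$

Only the zones of $S$ can cost more under $\mathbf x$ than under $\mathbf y$. Lemma 1, (1) and the Cauchy–Schwarz inequality give

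$$V(\mathbf x)-V(\mathbf y)\le\sum_S\frac{2e_kx_k}{y_k}=2E-2\sum_S\frac{e_k^2}{y_k}\le\frac{2Eb}{b+E}. \tag{3}$$

Under $\mathbf y$, let $u$ be the mean workload of the $a$ nurses of $T$, and $v$ that of the $b+E$ nurses of $S$. Then

$$V(\mathbf y)\ge a(u-\mu)^2+(b+E)(v-\mu)^2\ge\frac{a(b+E)}{m'}(u-v)^2. \tag{4}$$

For $k\in S$, (1) gives $A_k\le\sqrt{x_ky_k}$. Hence $v\le\sqrt{b/(b+E)}$ by Cauchy–Schwarz.

Suppose $E=1$. Then $T$ is a single zone, and (1) gives $u\ge\sqrt{(a+1)/a}$. Since $(a+1)(b+1)-ab=m'$, inequality (4) yields

$$V(\mathbf y)\ge\frac{m'}{\big(\sqrt{(a+1)(b+1)}+\sqrt{ab}\,\big)^2}. \tag{5}$$

Dividing (3) by (5) shows that the ratio is at most $1+g(a,b)\le\rho(m)$.

Suppose $E\ge2$, and let $\kappa=\sqrt2-1$. For $t\ge2$ we have $\sqrt{t(t-1)}\ge t-1+\kappa$, because $2\kappa+\kappa^2=1$. So $A_k\ge y_k+\kappa e_k$ on $T$, and $u\ge1+\kappa E/a$. Also $v\le1-E/(2(b+E))$. By the AM–GM inequality,

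$$(u-v)^2\ge\frac{2\kappa E^2}{a(b+E)},\qquad\text{so}\qquad V(\mathbf y)\ge\frac{2\kappa E^2}{m'}.$$

As $b\le m'-3$, we obtain

$$\frac{V(\mathbf x)-V(\mathbf y)}{V(\mathbf y)}\le\frac{m'b}{\kappa E(b+E)}\le\frac{m'(m'-3)}{2\kappa(m'-1)}\le\frac{m'-2}{2\kappa}<2m-4<\rho(m)-1.$$

**Lower bounds.** Let $b=\lfloor m/2\rfloor$ and $a=m-1-b$. Take two zones with totals $\sqrt{a(a+1)}$ and $\sqrt{b(b+1)}$, and with $a+1$ and $b+1$ patients. In instance $I$, the zones are $a$-uniform and $(b+1)$-uniform. In instance $I'$, they are $(a+1)$-uniform and $b$-uniform. An aggregate rule returns the same $\mathbf x$ on both.

In $I$, the allocation $\mathbf y=(a,b+1)$ satisfies (5) with equality. If $x_2\le b$, Lemma 2 gives $V(\mathbf x)-V(\mathbf y)\ge2b/(b+1)$. The ratio on $I$ is then at least $1+g(a,b)=\rho(m)$.

Otherwise $x_1\le a$, and by symmetry the ratio on $I'$ is at least $1+g(b,a)$. For odd $m$ this is $\rho(m)$. For even $m=2b$,

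$$g(b,b-1)=2(b-1)\big(1+\sqrt{1-1/b^2}\,\big)\ge2(b-1)(2-1/b^2)>2m-5.$$

This proves (b).

Finally, on $I$ the function $B$ is strictly convex in $x_1$ and takes equal values at $a$ and $a+1$. Multiply the acuities of zone 1 by $1+\delta$, for a small $\delta>0$. Then $(a+1,b)$ is the unique output of Step I, and its ratio tends to $\rho(m)$ as $\delta\to0$. □

### 3.2 The sum of squares

The quantities $F$ and $V$ have the same minimizers, but their ratios behave differently.

**Theorem 2** *With no side constraints, the output $\mathbf x$ of Step I satisfies $F(\mathbf x)\le\frac43\min_{\mathbf y}F(\mathbf y)$. No aggregate rule returning one allocation guarantees a smaller constant.*

*Proof* For $m=3$, the instances $I$ and $I'$ above have optimum $3$, and each allocation has $F=4$ on one of them. This gives the lower bound.

For the upper bound, assume (1). We show that in each zone, for every $y\ge1$,

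$$f(x)\le\tfrac43f(y)+\tfrac23(y-x). \tag{6}$$

Summing over the zones then cancels the last term.

If $y\le x$, then $x(x-1)-2y(x-y)=(x-y)^2+y^2-x\ge0$. Hence $f(y)\ge A^2/y\ge2(x-y)$, and (6) follows from $f(x)\le f(y)$.

If $y=x+e>x$, Lemma 1 gives $f(x)-\frac43f(y)\le A^2(3N-y)/(3y^2)$. We may assume $3N>y$. By (1), it suffices to prove

$$x(x+1)(3N-y)\le2ey^2. \tag{7}$$

- If $e=1$, then $N=2$ and (7) reduces to $(x-1)(x-2)\ge0$.
- If $x=1$, then $N=y(y-1)$ and (7) reduces to $(y-2)^2\ge0$.
- If $2\le e\le x$, then $N=2e$. The right side of (7) minus the left side is
$$x\big(x-\tfrac32e\big)^2+\big(\tfrac74e-1\big)ex+(x-2e)^2+2e^2(e-2)\ge0.$$
- If $2\le x<e$, put $t=y/x>2$. We have $N\le y^2/x-y+x/4$ and $x+1\le\frac32x$. So (7) follows from $\frac{13}2+\frac9{8t^2}\le7\le2t+\frac6t$. □

## 4 Solving the Second Step Several Times

In this section we scale the acuities so that $\mu=1$. By Cauchy–Schwarz, every allocation satisfies $\sum_k|x_k-A_k|\le\sqrt{mB(\mathbf x)}$. Hence

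$$B(\mathbf x)\le B(\mathbf y)\quad\Longrightarrow\quad\|\mathbf x-\mathbf y\|_1\le2\sqrt{mB(\mathbf y)}. \tag{8}$$

The next lemma says that a large ratio can only arise from an optimum whose relaxed value is small.

**Lemma 3** *If $B(\mathbf x)\le B(\mathbf y)$ and $B(\mathbf y)>0$, then $V(\mathbf x)/V(\mathbf y)\le3+2\sqrt{m/B(\mathbf y)}$.*

*Proof* We have $A_k^2/t=B_k(t)+2A_k-t$. Lemma 1 therefore gives

$$V(\mathbf x)-V(\mathbf y)\le2\sum_{k:\,x_k<y_k}\big(B_k(x_k)-B_k(y_k)+y_k-x_k\big)\le2B(\mathbf x)+\|\mathbf x-\mathbf y\|_1 .$$

Apply (8) and divide by $V(\mathbf y)\ge B(\mathbf y)$. □

### 4.1 Trying $K$ allocations

The ratio of a list of allocations is the smallest ratio of its members. We count the allocations of small relaxed value with the classical generating-function estimate for integer partitions [2, Chapter 14].

**Lemma 4** *At most $\exp(9\sqrt{m\beta})$ allocations satisfy $B\le\beta$.*

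*Proof* Fix one such allocation $\mathbf x$, and order the zones so that $x_1\ge x_2\ge\cdots$. Then $x_k\le m/k$. Let $\mathbf z=\mathbf x+\mathbf d$ be any such allocation. If $d_k\neq0$, then $\max\{x_k,z_k\}\le2x_k|d_k|$, so

$$\frac{|d_k|}{2x_k}\le\frac{d_k^2}{\max\{x_k,z_k\}}\le2B_k(x_k)+2B_k(z_k).$$

Summing gives $\sum_kk|d_k|\le\tau$, where $\tau=8m\beta$. The case $\tau=0$ is clear. For any $s>0$, the number of such integer vectors $\mathbf d$ is at most

$$e^{s\tau}\prod_{k\ge1}\frac{1+e^{-sk}}{1-e^{-sk}}=\exp\Big(s\tau+\sum_{j\text{ odd}}\frac{2}{j(e^{sj}-1)}\Big)\le\exp\Big(s\tau+\frac{\pi^2}{4s}\Big).$$

Take $s=\pi/(2\sqrt\tau)$ and use $\pi\sqrt8<9$. □

**Theorem 3** *With no side constraints, the list of the $K$ allocations of smallest $B$ has ratio at most $3+18m/\ln(K+1)$. For all $m$ and $K$, every aggregate rule returning at most $K$ allocations has ratio at least $\max\{1,\,m/(180\ln(K+1))\}$ on some instance with $m$ nurses.*

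*Proof* **Upper bound.** Let $\mathbf y$ be optimal. If it is not in the list, then $K+1$ allocations satisfy $B\le B(\mathbf y)$. Lemma 4 gives $\sqrt{mB(\mathbf y)}\ge\ln(K+1)/9$, and Lemma 3 gives the claim.

**Lower bound.** Let $q=\lfloor8\ln K\rfloor+1\le10\ln(K+1)$. If $m<3q$, the claimed bound is $1$. Otherwise let $a\ge1$ be the largest integer with $q(2a+1)\le m$. Then $m/q<2a+3\le5a$.

Create $q$ pairs of zones, each zone having total $a+\frac12$ and $a+1$ patients. In each pair, independently, choose the two entries of $\mathbf y$ to be $(a,a+1)$ or $(a+1,a)$ with equal probability. Make zone $k$ $y_k$-uniform. If nurses remain, add a zone with one patient of acuity 1 for each of them, and give it these nurses in $\mathbf y$. Then $\mu=1$ and

$$V(\mathbf y)=\frac q{4a}+\frac q{4(a+1)}\le\frac q{2a}.$$

The list does not depend on the random choices. A fixed allocation differs from $\mathbf y$ on the first zone of each pair with probability at least $1/2$, independently over the pairs. By Hoeffding's inequality [7], it has fewer than $q/4$ such differences with probability at most $e^{-q/8}<1/K$. So for some $\mathbf y$, every $\mathbf x$ in the list satisfies $\|\mathbf x-\mathbf y\|_1\ge q/4$.

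All positive acuities are at least $3/4$. Lemma 2 gives

$$V(\mathbf x)-V(\mathbf y)\ge\tfrac9{16}\|\mathbf x-\mathbf y\|_1\ge\tfrac{9}{64}q.$$

The ratio is therefore at least $9a/32\ge 9m/(160q)\ge m/(180\ln(K+1))$. □

### 4.2 Trying $r$ staff sizes in each zone

Solutions of different zones can be recombined, which a list does not exploit.

**Definition 3** An *$r$-table* consists of sets $C_k\subseteq[1..m]$ with at most $r$ elements each. Its value is

$$\min\Big\{\sum_kf_k(z_k):z_k\in C_k,\ \sum_kz_k\le m\Big\}-m\mu^2,$$

and its ratio is this value divided by $\min V$.

Spare nurses are counted with workload zero. Once Step II has been run for each entry of the table, the minimum is found in time $O(pmr)$ by dynamic programming over the zones.

**Theorem 4** *With no side constraints, some aggregate rule returns an $r$-table of ratio $O(1+m/r^2)$. More precisely, for each integer $1\le h\le\sqrt m/2$, Algorithm 1 returns a $(4h+2)$-table of ratio at most $1+9m/h^2$. For all $m$ and $r$, every aggregate rule returning an $r$-table has ratio at least $\max\{1,m/(27r^2)\}$ on some instance with $m$ nurses.*

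> **Algorithm 1:** Choice of the staff sizes (with $\mu=1$)
>
> 1. Compute $\mathbf x$ with Step I.
> 2. For each zone $k$, put in $C_k$ the number $x_k$, the integers of $[A_k-h,A_k+h]$, and the numbers $\lceil A_k\pm h^2/j\rceil$ for $j\in[1..h]$.
> 3. Discard the values outside $[1..m]$.

*Proof* **Upper bound.** Let $\mathbf y$ be optimal. If $B(\mathbf y)\ge h^4/m$, Lemma 3 shows that $\mathbf x$ has ratio at most $3+2m/h^2\le1+9m/h^2$.

Assume now that $B(\mathbf y)<h^4/m\le m/16$, and let $\delta_k=|y_k-A_k|$. Then $\delta_k^2=y_kB_k(y_k)<h^4$. If $\delta_k\le h$, take $z_k=y_k$.

Otherwise $h^2/(j+1)\le\delta_k\le h^2/j$ for some $j\in[1..h-1]$. So $y_k$ lies between the points $A_k\pm h^2/(j+1)$ and $A_k\pm h^2/j$ for one choice of sign. Let $z_k$ be the ceiling of the lower point. Then

$$0\le y_k-z_k\le\frac{h^2}{j(j+1)}\le\frac{2\delta_k^2}{h^2}=\frac{2y_kB_k(y_k)}{h^2}\le\frac{y_k}2 .$$

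In particular $z_k\in C_k$ and $\sum_kz_k\le m$. We have $A_k^2/y_k\le m+B(\mathbf y)\le17m/16$, so Lemma 1 gives

$$f_k(z_k)-f_k(y_k)\le\frac{2A_k^2(y_k-z_k)}{z_ky_k}\le\frac{8A_k^2}{y_k}\cdot\frac{B_k(y_k)}{h^2}\le\frac{9m}{h^2}B_k(y_k).$$

Sum over $k$ and use $B(\mathbf y)\le V(\mathbf y)$.

For a general $r$, take $h=\lfloor\min\{(r-2)/4,\sqrt m/2\}\rfloor$. If $h<1$, then $r\le5$ or $m\le3$, and the table $C_k=\{x_k\}$ suffices by Theorem 1. (For $m\le2$ there is only one allocation.)

**Lower bound.** If $m<4(r+1)$, the claimed bound is $1$. Otherwise take two zones with $A_1=\lfloor m/2\rfloor$, $A_2=\lceil m/2\rceil$, $n_1=A_1+r+1$ and $n_2=A_2$. These data fix the table. Choose $d\in[1..r+1]$ with $A_1+d\notin C_1$. Let $\mathbf y=(A_1+d,A_2-d)$, and make zone $k$ $y_k$-uniform. Then

$$V(\mathbf y)=\frac{d^2}{y_1}+\frac{d^2}{y_2}\le\frac{6d^2}m\le\frac{24r^2}m.$$

Every choice $\mathbf z$ from the table with $z_1+z_2\le m$ has $z_k<y_k$ for some $k$. All positive acuities are at least $2/3$, so by Lemma 2 the value of the table is at least $8/9$. Its ratio is at least $m/(27r^2)$. □

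## 5 First Steps That Read Every Acuity

The preceding lower bounds hide information from Step I. We now give it the whole instance and limit only its running time. Step II is still exact.

**Theorem 5** *Fix $\varepsilon>0$. Consider instances with no side constraints and with positive integer acuities written in unary.*

*(a) If a polynomial-time algorithm returns an allocation of ratio at most $m^{1-\varepsilon}$ on every two-zone instance, then P = NP.*

*(b) If a polynomial-time algorithm returns a list of allocations of ratio at most $m^{1-\varepsilon}$ on every instance, then NP = RP.*

We build a zone that is perfectly balanced with $a+1$ nurses, and almost balanced with $a$ nurses exactly when a given formula is satisfiable. Two such zones then compete for one nurse. The construction needs a form of the strong NP-hardness of 3-Partition [6] in which all but two triples of a candidate solution are supplied.

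**Lemma 5** *From a CNF formula $\varphi$ one can compute in polynomial time integers $w_1,\dots,w_{3q}$ of polynomial magnitude, with $q\ge2$, such that:*

1. *They can be split into $q$ triples of sum zero if and only if $\varphi$ is satisfiable.*
2. *$w_1+\dots+w_6=0$, and $w_{3i-2}+w_{3i-1}+w_{3i}=0$ for $3\le i\le q$.*

*Proof* **A network.** Reduce $\varphi$ to Exact Cover by 3-Sets [6], on a nonempty universe $U$ in which every element belongs to some set. Build the following arcs, with the capacities shown, for all sets $\sigma$ and elements $u\in\sigma$. Each arc is included once.

$$s\xrightarrow{|U|}s'\xrightarrow{1}u\xrightarrow{1}\sigma\xrightarrow{3}\sigma'\xrightarrow{1}u'\xrightarrow{1}t'\xrightarrow{|U|}t$$

Call a set of arcs a *flow* if it contains the arcs at $s$ and $t$, and its entering and leaving capacities are equal at every other vertex. In a flow, each element chooses one set, and each set is chosen by none or all of its elements. Conversely, an exact cover used in both halves gives a flow.

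Every vertex other than $s,t$ has a single entering arc or a single leaving arc. Replace each vertex of degree above three by a binary tree rooted at that arc. For the vertices $u$ and $u'$, the new arcs have capacity 1. For the other vertices, a new arc has the total capacity of the original arcs below it. Then subdivide every arc. These changes preserve the existence of a flow. The underlying graph is now simple and bipartite, with maximum degree three.

**Vectors.** Number the vertices $1,2,\dots$. Give vertex $v$ three *ports*, with labels $(v,0)$, $(0,v)$ and $(-v,-v)$. Regard the labels as vectors of $\mathbb Z^4$, using coordinates 1–2 for one side of the bipartition and coordinates 3–4 for the other. No one or two labels sum to zero. Three labels sum to zero only if they are the three labels of one vertex.

Attach the arcs to distinct ports. For an arc of capacity $c$ from the port labelled $\ell$ to the port labelled $\ell'$, create four *port vectors* and one *connector* in $\mathbb Z^5$:

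$$(\ell,0),\quad(\ell,-c),\quad(\ell',0),\quad(\ell',c),\qquad(-\ell-\ell',0).$$

Each unused port, with label $\ell$, gets one port vector $(\ell,0)$. As exceptions, one unused port of $s$ gets last coordinate $|U|$, and one unused port of $t$ gets last coordinate $-|U|$.

Consider a triple of sum zero.

- With no connector, it uses the three ports of one vertex.
- With one connector, it uses the two ports of that arc.
- Two connectors are impossible, since on one side two labels would have to cancel.
- Three connectors are impossible, since their arcs would be parallel.

In a partition into zero triples, each connector thus takes either $(\ell,0),(\ell',0)$ or $(\ell,-c),(\ell',c)$. Let $\Phi$ be the set of arcs of the first kind. One vector remains at each port, and the vertex triples all have sum zero exactly when $\Phi$ is a flow. This gives property 1 for the vectors.

The choice $\Phi=\emptyset$ makes every triple sum to zero except those of $s$ and $t$, whose sums are opposite. Listing these two triples first gives property 2.

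Finally, map $(c_1,\dots,c_5)$ to $\sum_ic_iM^{i-1}$, where $M$ is one more than three times the largest absolute coordinate. This map is linear and creates no new zero triple. □

Let $Z\ge\max_i|w_i|$ and $Q$ be positive integers, and put $\eta=1/(120Z)$. For $j\in[1..6]$ let $\gamma_j=\frac16-\eta w_j$. These six numbers lie in $[\frac{19}{120},\frac{21}{120}]$ and sum to 1. The *zone of $\varphi$* has the following patients:

- *Core* patients: one of acuity $\frac13+\eta w_i$ for each $i\in[1..3q]$, and six of acuity $\frac12$.
- For each $j\in[1..6]$ and $i\in[1..Q]$, a *small* patient $(j,i)$ of acuity $\gamma_ji/Q$ and a *large* patient $(j,i)$ of acuity $1-\gamma_j(i-1)/Q$.

Put $a=q+3+6Q$. The total acuity is $a+1$.

**Lemma 6** *The zone of $\varphi$ has the following properties.*

1. *With $a+1$ nurses, all workloads can equal 1.*
2. *If $\varphi$ is satisfiable, $a$ nurses can have workloads $L_i\le1+1/(2Q)$ with $\sum_i(L_i-1)^2\le1/Q$.*
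3. *With fewer than $a$ nurses, or with $a$ nurses and $\varphi$ unsatisfiable, some workload is at least $1+\eta$.*

*The assignments in 1 and 2 give each nurse one to three patients.*

*Proof* 1. Use the $q-2$ supplied triples of core patients. For each $j\le6$, group the acuities $\frac12$ and $\frac13+\eta w_j$ with the small patient $(j,Q)$. Leave the large patient $(j,1)$ alone. For $i\ge2$, pair the large patient $(j,i)$ with the small patient $(j,i-1)$.

2. Split the core into $q$ triples and three pairs, all of workload 1. Pair the large and small patients with the same index $(j,i)$, which gives workload $1+\gamma_j/Q$. The squared deviations from 1 sum to $\sum_j\gamma_j^2/Q\le1/Q$.

3. Suppose that there are at most $a$ nurses and all workloads are below $1+\eta$. A large patient cannot share a nurse with another large patient or a core patient. So at most $q+3$ nurses hold the core, whose total acuity is $q+3$.

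The core acuities and the number 1 are multiples of $\eta$, so each of these nurses holds core acuity at most 1. Hence there are exactly $a$ nurses, and the core is split into groups of acuity exactly 1. As $|\eta w_i|\le1/120$, such a group consists of two halves or corresponds to a zero triple. Thus $\varphi$ is satisfiable. □

*Proof of Theorem 5* Take an even number $p$ of formulas, at least half of them satisfiable. Build their zones with common values of $Z$ and $Q$, and write $q_k,a_k$ for their parameters. Let $m=\sum_ka_k+p/2$. Choose $Q$ of polynomial magnitude such that

$$Q\ge1/\eta,\qquad Q\ge\max_kq_k+4,\qquad Q^\varepsilon>14p^2/\eta^2 .$$

Multiplying the acuities by $Q/\eta$ turns them into positive integers of polynomial magnitude. We compute with the unscaled values. We have $6pQ\le m\le7pQ$ and $\mu=1+p/(2m)\le1+\eta/2$.

Give $a_k$ nurses to $p/2$ satisfiable zones, and $a_k+1$ to the others. The squared deviations from $\mu$ sum to no more than those from 1, so Lemma 6 gives $\min V\le p/(2Q)$.

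Call $\mathbf x$ *good* if $x_k\ge a_k$ for all $k$, and $x_k\ge a_k+1$ for each unsatisfiable zone. Any other allocation has $V(\mathbf x)\ge\eta^2/4$ by Lemma 6. Its ratio is therefore at least

$$\frac{\eta^2Q}{2p}\ge\frac{\eta^2m}{14p^2}>m^{1-\varepsilon}.$$

(a) We use Selman's self-reduction argument [15]. Given a satisfiable formula, set its first variable to false and to true, and apply the construction to the two resulting formulas. The algorithm returns a good allocation. Exactly one zone has $x_k=a_k$, and its formula is satisfiable. Repeating this finds a satisfying assignment. On an arbitrary formula, run the same procedure and accept only if it ends with a satisfying assignment. This decides satisfiability in polynomial time.

(b) Valiant and Vazirani [17] proved that NP = RP if some polynomial-time algorithm finds the satisfying assignment of every CNF formula having exactly one. We use this in the manner of Toda [16].

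Given such a formula with $\nu$ variables, form the $p=2\nu$ formulas obtained by fixing one variable. Exactly half of them are satisfiable. There is thus a single good allocation, and it spells out the satisfying assignment. It must occur in the returned list. The list has polynomial length, so every member can be tested. □

## 6 Side Constraints

In [13], each nurse has one to three patients and a workload of at most $acuity^{\max}$. Such constraints can only increase $f_k$, which we set to $+\infty$ when the zone is infeasible.

In every lower bound above, the solution used for comparison can be taken to give each nurse one to three patients. In the uniform zones this follows from $y_k\le n_k\le2y_k$, and in Section 5 it is part of Lemma 6. This proves the following.

**Corollary 1** *The lower bounds of Theorems 1–5 remain valid with one to three patients per nurse, and with any workload cap satisfied by the comparison solutions of the respective construction.*

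The bound on the number of patients does not change the order of growth in Theorem 3, including the case $K=1$. Call an allocation *admissible* if $n_k/3\le x_k\le n_k$ for all $k$.

**Proposition 1** *Consider a feasible instance with one to three patients per nurse and no workload cap. The list of the $K$ admissible allocations of smallest $B$ has ratio at most $7+216m/\ln(K+1)$.*

*Proof* Let $\mu=1$. Suppose an optimal allocation $\mathbf y$ is not in the list, and let $\mathbf x$ be in the list. We turn an optimal assignment for $\mathbf y$, with workloads $L_i$, into an assignment for $\mathbf x$.

Where $x_k>y_k$, repeatedly move a patient from a nurse who has at least two to a new nurse. This does not increase the sum of squares. Where $x_k<y_k$, remove $y_k-x_k$ nurses and give their patients to nurses with free places. Admissibility makes both operations possible.

The removals affect a set $W$ of at most $2\|\mathbf x-\mathbf y\|_1$ nurses. A new workload is a sum of at most three acuities, so its square is at most three times the sum of their squares. By (8),

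$$V(\mathbf x)-V(\mathbf y)\le3\sum_{i\in W}L_i^2\le6|W|+6V(\mathbf y)\le24\sqrt{mB(\mathbf y)}+6V(\mathbf y).$$

Lemma 4 again gives $\sqrt{mB(\mathbf y)}\ge\ln(K+1)/9$. Divide by $V(\mathbf y)\ge B(\mathbf y)$. □

With a binding workload cap, the two-step approach has no finite guarantee. In Example 1 with cap 100, the allocation of Step I is infeasible, although the instance is feasible. Unless P = NP, no polynomial-time first step returning one allocation avoids this failure. Indeed, with cap $1+\eta/2$, the instances in the proof of Theorem 5 are feasible, and only their good allocations are feasible.

## 7 Conclusion

We have determined the worst case of the two-step decomposition without side constraints. Its first step is essentially the best possible use of the zone totals, yet it can multiply the standard deviation by about $\sqrt{2m}$. Unless P = NP, no polynomial-time choice of a single allocation improves the exponent. Enumerating the next best allocations reduces the variance ratio only logarithmically, while solving each zone for several staff sizes reduces it quadratically.

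Our lower bounds do not cover methods that choose new staff sizes after seeing the results of Step II. We have also not determined the best constants in Theorems 3 and 4.
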